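# Polynomial Smoothed Complexity of an Augmented Lagrangian Method for Constrained Nonconvex Problems of Low Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case bounds for the augmented Lagrangian method (ALM) on nonconvex problems grow as a power of $1/\varepsilon$. We study when a small random linear term in the objective permits a polynomial bound with only a factor $\log(1/\varepsilon)$. We consider equality constraints over a box, and assume Lipschitz Hessians, a uniform linear independence condition and a nearly feasible starting point. Let $\kappa$ bound the dimension, the problem constants, the inverse noise level and the inverse failure probability. A randomized first-order method, whose last stage is an ALM with a fixed penalty, finds an $\varepsilon$-KKT point within distance $\varepsilon$ of a strict local minimizer using

$$\kappa^{O(1+\log(1+d)/\log\log\kappa)}+\kappa^{O(1)}\log(1/\varepsilon)$$

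oracle calls. The *index* $d$ is small whenever the Lagrangian Hessian has few negative eigenvalues, has few positive eigenvalues, or is positive definite on few faces. The bound is polynomial for polylogarithmic index, however many bounds are active. In particular, an exact local minimizer of a box-constrained quadratic program with bounded entries can be found in polynomial time, with high probability, when its data are perturbed at any fixed noise level. For unrestricted index the bound is quasi-polynomial.

## 1 INTRODUCTION

Li et al. (2021) analyzed an inexact ALM (iALM) under a regularity condition. They proved that it reaches an $\varepsilon$-KKT point in $\tilde O(\varepsilon^{-3})$ first-order steps, and in $\tilde O(\varepsilon^{-5/2})$ steps for affine constraints. Their aim was to bring the theory of ALM closer to its practical behavior. Their analysis still needs a penalty of order $1/\varepsilon$, and it covers worst-case data, whereas two of their three test families are random.

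We ask what randomness in the data can provide. The problem is

$$\min_{x\in X}\ f(x):=g(x)-p^\top x\quad\text{s.t.}\quad c(x)=0,\qquad X=\prod_{i=1}^n[a_i,b_i].\tag{1}$$

Here $g$ and $c:\mathbb R^n\to\mathbb R^l$ are smooth and possibly nonconvex, $l=0$ is allowed, and $p$ is a random vector, called the *tilt*. As in smoothed analysis (Spielman and Teng, 2004), the tilt is drawn once and the resulting instance must be solved. The tolerance $\varepsilon$ may be far below the noise level.

The main obstacle is the box. It has exponentially many faces, and an approximate KKT point can lie very close to a change of the active set. We show that this obstacle is controlled by the curvature of the problem, even when the number of active bounds is large.

### 1.1 Related works

**Worst-case bounds.** The regularity condition of Li et al. (2021) comes from Sahin et al. (2019). Penalty methods under related conditions are studied by Lin et al. (2022) and Goyens and Grapiglia (2026). For polyhedral constraints, Zhang and Luo (2022) obtain $O(\varepsilon^{-2})$. Hamaguchi et al. (2026) show that deterministic first-order methods cannot improve this order in high dimension, even for a quadratic objective.

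Computing an exact KKT point of a box-constrained quadratic program (QP) is CLS-complete (Fearnley et al., 2024). Finding a local minimizer of a QP over a polytope is NP-hard (Ahmadi and Zhang, 2022).

**Random data.** Generic perturbations make solutions nondegenerate (Spingarn and Rockafellar, 1979), but this fact gives no running time. Kelner and Nikolova (2007) give a smoothed polynomial bound for quasi-concave minimization of constant rank over integral polytopes. Cortild and Cartis (2026) study a model that adds a random convex quadratic to the objective.

Local Max-Cut is a box-constrained QP with zero diagonal. Under perturbation of its weights, local search takes quasi-polynomial time on all graphs (Etscheid and Röglin, 2017) and polynomial time on complete graphs (Angel et al., 2017). Those results concern the vertices of the box only.

**Borrowed ideas.** Our stability estimate is in the spirit of isolation lemmas for global optima (Mulmuley et al., 1987; Beier and Vöcking, 2006). Comparing the number of patterns with the number of independent coincidences is the principle behind the Max-Cut analyses. The use of noise to expose low curvature follows Jin et al. (2017). We also use the normal-map variable of Robinson (1992) and a Lyapunov function of the type in Qu and Li (2019).

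### 1.2 Contributions

All results hold under Assumptions 1–3 below.

First, we introduce an index $d\le n$ and give a method whose smoothed complexity is polynomial whenever $d$ is polylogarithmic. The accuracy enters only through $\log(1/\varepsilon)$, and no penalty parameter depends on $\varepsilon$.

Second, we bound the index for several classes. These are problems with few negative or few positive Hessian eigenvalues, densely perturbed box-constrained QPs, and the clustering problem tested by Li et al. (2021). Each class can have $\Omega(n)$ active bounds.

Third, with no restriction on the index, the same method has complexity $\kappa^{O(1+\log n/\log\log\kappa)}+\kappa^{O(1)}\log(1/\varepsilon)$. We do not prove a polynomial bound in this generality.

### 1.3 Complexity comparison on different methods

Table 1 summarizes the bounds. Our assumptions are stronger than those of the first two rows, and our bound depends on the dimension.

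**Table 1.** Guarantees for constrained nonconvex problems.

| Method | Data | Problem | Output | Complexity |
|---|---|---|---|---|
| iALM (Li et al., 2021) | worst case | regular nonconvex constraints | $\varepsilon$-KKT | $\tilde O(\varepsilon^{-3})$ |
| Zhang and Luo (2022) | worst case | polyhedral constraints | $\varepsilon$-KKT | $O(\varepsilon^{-2})$ |
| Angel et al. (2017) | dense noise | Max-Cut | locally optimal vertex | polynomial |
| Theorem 3 | random tilt | Assumptions 1–3, polylogarithmic index | $\varepsilon$-KKT, $\varepsilon$-close to a strict local minimizer | $\kappa^{O(1)}\log(1/\varepsilon)$ |
| Corollary 1(b) | random tilt, dense noise of polylogarithmic density | box-constrained QP, bounded entries | exact strict local minimizer | polynomial |

### 1.4 Notations, definitions, and assumptions

Norms are Euclidean or spectral, and $[n]=\{1,\dots,n\}$. We write $J(x)$ for the Jacobian of $c$ and $\mathcal N_X(x)$ for the normal cone. Let

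$$\mathcal L_\beta(x,y)=f(x)+y^\top c(x)+\tfrac\beta2\|c(x)\|^2,\qquad W(x,y)=\nabla^2(g+y^\top c)(x).$$

For $x\in X$, $r\ge0$ and $F\subseteq[n]$, let

$$s_i(x)=\min\{x_i-a_i,\,b_i-x_i\},\qquad I_r(x)=\{i:s_i(x)>r\},$$

$$\mathcal T(x,F)=\{u:J(x)u=0,\ u_i=0\text{ for }i\notin F\}.$$

One oracle call at $(x,y)$ returns $f(x)$, $\nabla f(x)$, $c(x)$ and $J(x)^\top y$. The method does not need to know how $f$ splits into $g$ and the tilt.

**Definition 1 ($\varepsilon$-KKT point).** A point $x\in X$ is an $\varepsilon$-KKT point if $\|c(x)\|\le\varepsilon$ and $\operatorname{dist}(0,\nabla f(x)+J(x)^\top y+\mathcal N_X(x))\le\varepsilon$ for some $y$.

**Assumption 1 (smoothness).** The functions $g,c$ are $C^2$ near $X$. A constant $B\ge1$ bounds the diameter of $X$, and bounds $\|x\|$ and $\|c(x)\|$ on $X$. For $\psi=g$, and for $\psi=y^\top c$ with $\|y\|\le1$, we have $\|\nabla\psi\|\le B$ and $\|\nabla^2\psi\|\le B$ on $X$, and $\nabla^2\psi$ is $B$-Lipschitz on $X$.

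**Assumption 2 (regularity).** There is $v\in(0,1]$ with $b_i-a_i\ge4v$ for all $i$, such that a point of $X_v=\{x\in X:\|c(x)\|\le v\}$ is given and

$$\|(J(x)^\top y)_{I_v(x)}\|\ge v\|y\|\qquad\text{for all }x\in X_v,\ y\in\mathbb R^l.\tag{2}$$

**Assumption 3 (noise).** We have $\mathbb E\|p\|\le B$. For every $u\in\mathbb R^n$, the total variation distance between the laws of $p$ and $p+u$ is at most $\|u\|/\sigma$.

**Remark 1.** The shift condition in Assumption 3 holds for $p\sim N(\bar p,\sigma^2I)$. Condition (2) is a uniform linear independence condition, and it is vacuous when $l=0$. Taking $y=c(x)$ shows that it implies the regularity condition of Li et al. (2021) on $X_v$. It is strictly stronger. For a box intersected with dense affine equations, as in their QP experiment, our $v$ can be exponentially small.

**Definition 2 (index).** A set $F$ with $I_v(x)\subseteq F\subseteq[n]$ is *stable* at $(x,y)$ if $W(x,y)$ is positive definite on $\mathcal T(x,F)$. This includes the case $\mathcal T(x,F)=\{0\}$. Problem (1) has *index at most $d$*, for an integer $d\ge0$, if every $(x,y)\in X_v\times\mathbb R^l$ satisfies one of the following:

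- **(A)** $W(x,y)$ has at most $d$ negative eigenvalues on $\ker J(x)$.
- **(B)** At most $(n+1)^d$ sets are stable at $(x,y)$.

The index does not depend on $p$ and is at most $n$. A small index does not make the worst case easy. Local Max-Cut has index zero and is PLS-complete (Schäffer and Yannakakis, 1991).

## 2 AN AL-BASED METHOD WITH A RANDOMIZED WARM START

The method has three parts. Algorithm 1 is a descent routine. Algorithm 2 uses it to find a nondegenerate approximate solution, and Algorithm 3 refines that solution.

Fix a failure probability $\delta\in(0,1)$, an index bound $d\le n$, and an integer

$$\kappa\ge\max\{100,\ n+1,\ 1/v,\ 1/\sigma,\ 20B/\delta\}.$$

Set

$$\Lambda=\log_3\kappa,\qquad K=2+\Big\lceil\frac{\log(4d+1)}{\log\Lambda}\Big\rceil,\qquad\gamma_j=\kappa^{-3-100j},$$

$$\gamma=\gamma_{K+1},\quad\rho=\kappa^{17}\gamma_K,\quad\eta=\gamma^4,\quad\beta=\kappa^2/\eta,\quad\alpha=\frac1{\kappa^2\beta},\quad T=(\gamma_0/\gamma)^2.$$

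None of these depends on $\varepsilon$. The exponents are chosen for easy checking and are not practical.

### 2.1 Projected gradient (PG) method for penalty subproblems

> **Algorithm 1:** $\mathrm{PG}(\Phi,x,I)$
>
> 1. Let $x^+_i$ be the projection of $x_i-\alpha\nabla_i\Phi(x)$ onto $[a_i,b_i]$ for $i\in I$. Let $x_i^+=x_i$ for $i\notin I$.
> 2. Put $G=(x-x^+)/\alpha$ and replace $x$ by $x^+$.
> 3. If $\|G\|\le\eta/2$, return $x$. Otherwise go to step 1.

The next lemma is standard; see Beck (2017, Section 10.3).

**Lemma 1.** Suppose $\nabla\Phi$ is $(1/\alpha)$-Lipschitz on $X$. Each step lowers $\Phi$ by at least $\frac\alpha2\|G\|^2$, so the algorithm stops. If $I=[n]$, then $\operatorname{dist}(-\nabla\Phi(x^+),\mathcal N_X(x^+))\le2\|G\|$.

### 2.2 Warm start along a random path of tilts

Algorithm 2 solves penalty problems along a random walk of tilts that *ends* at the given tilt. It keeps all earlier solutions and returns to one of them whenever that one is better.

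> **Algorithm 2: Warm start**
>
> 1. From the given point of $X_v$, run projected gradient on $\frac12\|c\|^2$ with step $\kappa^{-2}$, until a point $\tilde x$ with $\|c(\tilde x)\|^2\le2/\beta$ is reached.
> 2. Independently draw $\tau$ uniformly from $\{T,\dots,2T-1\}$ and $\xi_1,\xi_2,\ldots\sim N(0,I)$. For $0\le t\le\tau$, let
> $$p_t=p-\gamma\sum_{i=t+1}^{\tau}\xi_i,\qquad\Phi_t(x)=g(x)-p_t^\top x+\tfrac\beta2\|c(x)\|^2.$$
> 3. Let $x_0=\mathrm{PG}(\Phi_0,\tilde x,[n])$.
> 4. For $t=1,\dots,\tau$:
>    - compute $x_t'=\mathrm{PG}(\Phi_t,x_{t-1},I_\rho(x_{t-1}))$;
>    - let $x_t''$ be the first minimizer of $\Phi_t$ in the list $x_t',x_0,\dots,x_{t-1}$;
>    - compute $x_t=\mathrm{PG}(\Phi_t,x_t'',[n])$.
> 5. Return $x_\tau$ and $y_\tau=\beta c(x_\tau)$.

Lemma 1 applies because $B+2\beta B^2\le1/\alpha$. The comparisons in step 4 use stored function values.

**Definition 3.** A quadruple $\Theta=(p,x,y,w)$ with $x\in X$ and $w\in\mathcal N_X(x)$ is *admissible* if

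$$\|p\|\le0.9\kappa,\qquad\|c(x)\|\le\eta,\qquad\|\nabla g(x)-p+J(x)^\top y+w\|\le\eta.$$

Its *margins* are $\mu_i(\Theta)=s_i(x)+|w_i|$. It is *nondegenerate* if it is admissible, all margins exceed $\rho$, and

$$u^\top W(x,y)u\ge\kappa^{-11}\|u\|^2\qquad\text{for all }u\in\mathcal T(x,I_\rho(x)).\tag{3}$$

### 2.3 Augmented Lagrangian method with a fixed penalty

> **Algorithm 3: ALM from $(x^0,y^0)$**
>
> Let $I=I_\rho(x^0)$, $\hat\beta=\kappa^{19}$ and $\hat\alpha=\kappa^{-99}$. Keep the coordinates outside $I$ fixed. For $k=0,1,\dots$, let
> $$x_I^{k+1}=\operatorname{Proj}\big(x_I^k-\hat\alpha\nabla_{x_I}\mathcal L_{\hat\beta}(x^k,y^k)\big),\qquad y^{k+1}=y^k+\hat\alpha\,c(x^k),$$
> where the projection is onto $\prod_{i\in I}[a_i,b_i]$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $(p,x^0,y^0,w)$ be nondegenerate. Then (1) has a strict local minimizer $x^*$, with multiplier $y^*$, that satisfies strict complementarity and the second-order sufficient condition. Moreover,

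$$\|(x^k,y^k)-(x^*,y^*)\|\le\theta^k,\qquad\theta=1-\tfrac12\kappa^{-156},$$

and $x^k$ is a $\kappa^3\theta^k$-KKT point.

The proofs of all theorems and claims are in the appendix.

## 3 COMPLEXITY RESULTS

### 3.1 Examples with low index

**Claim 1.** Under Assumption 2, the index is at most $d$ if, at every $(x,y)\in X_v\times\mathbb R^l$, one of the following numbers is at most $d$:

- the number of negative eigenvalues of $W(x,y)$ on $\ker J(x)$;
- the number of positive eigenvalues of $W(x,y)$ on $\ker J(x)$;
- the number of coordinates outside $I_v(x)$.

The first case includes a convex function plus any smooth function of $d$ linear forms, with $c$ affine.

In the next example the Hessian can have $\Omega(n)$ eigenvalues of each sign. The noise model for $Q$ is that of Angel et al. (2017).

**Claim 2 (perturbed QP).** Let $l=0$, $X=[0,1]^n$, $v=1/4$ and $g(x)=\frac12x^\top Qx$, where $Q$ is symmetric with entries in $[-1,1]$. Suppose that the entries above the diagonal are independent and have densities bounded by $\phi$. Then, with probability at least $1-\delta$, the index is at most $2\lceil70\phi^2+2\log_2(2n/\delta)\rceil$.

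The clustering problem in Sahin et al. (2019) and Li et al. (2021) is

$$\min_{Z\ge0}\ \langle D,ZZ^\top\rangle\quad\text{s.t.}\quad ZZ^\top\mathbf 1=\mathbf 1,\tag{4}$$

where $Z\in\mathbb R^{N\times r}$ and $D$ is the matrix of Euclidean distances between $N$ points. Those papers also impose a ball constraint. For feasible $Z$, the matrix $ZZ^\top$ is doubly stochastic and has rank at most $r$, so $\|Z\|_F^2\le r$ and $Z_{ij}\le1$. The ball is therefore redundant at the radius used by Li et al. (2021), and we may take $X=[0,2]^{N\times r}$.

**Claim 3 (clustering).** Problem (4) satisfies Assumption 2 with $v=1/(10\sqrt{Nr})$, and its index is at most $r$.

### 3.2 Main theorems

Probabilities refer to both the tilt and the random choices of the algorithm. Constants in $O(\cdot)$ are absolute.

**Theorem 2 (warm start).** Let Assumptions 1–3 hold, and let the index be at most $d$. With probability at least $1-\delta$, Algorithm 2 uses $\kappa^{O(K)}$ oracle calls and arithmetic operations, and $(p,x_\tau,y_\tau,w)$ is nondegenerate for some $w$.

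**Theorem 3 (total complexity).** Under the same hypotheses, run Algorithm 2 and then Algorithm 3. With probability at least $1-\delta$, the iterates converge to a strict local minimizer $x^*$ of (1). On that event, for every $\varepsilon\in(0,\frac12)$, an $\varepsilon$-KKT point within distance $\varepsilon$ of $x^*$ is reached after

$$\kappa^{O(1+\log(1+d)/\log\log\kappa)}+\kappa^{O(1)}\log(1/\varepsilon)$$

oracle calls and arithmetic operations. If $g$ is an explicitly given quadratic and $c$ is affine, Algorithm 3 can be replaced by one linear solve that gives $x^*$ exactly.

**Corollary 1 (polynomial cases).** Let $a\ge1$.

**(a)** Under Assumptions 1–3, if the index is at most $(\log\kappa)^a$, the complexity in Theorem 3 is $\kappa^{O(a)}+\kappa^{O(1)}\log(1/\varepsilon)$.

**(b)** In Claim 2, let $\phi\le(\log n)^a$. Let $p\sim N(\bar p,\sigma^2I)$ be independent of $Q$, with $\|\bar p\|_\infty\le1$ and $\sigma\le1$. With probability at least $1-2\delta$, an exact strict local minimizer is found in $(2n/(\sigma\delta))^{O(a)}$ arithmetic operations.

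**(c)** In (4), let all distances be at most one, let $r\le(\log N)^a$, and add a tilt $p\sim N(0,\sigma^2I)$ with $\sigma\le1$. Then Theorem 3 holds for the tilted problem with complexity $(2Nr/(\sigma\delta))^{O(a)}\log(1/\varepsilon)$.

The proof of Theorem 2 has three steps.

1. The expected penalty value decreases along the walk and has a bounded range. At a typical time, the solution therefore moves little and has curvature (3).
2. The index bounds the number of coordinates with a small margin by $4d$.
3. Each further polynomial reduction of the margin threshold divides that number by $\log_3\kappa$.

For polylogarithmic $d$, a constant number of reductions leaves no small margin.

**Remark 2.** A tilt does not make every local minimizer well conditioned, even at index one. On $[0,1]^k\times[-1,1]$, let

$$g(u,t)=3\sum_{j=1}^ku_j(1-u_j)+t\,S(u)+2^{2-k}t^2,\qquad S(u)=\sum_{j=1}^k2^{1-j}u_j-1.$$

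For any $\|p\|_\infty\le1$, some $u\in\{0,1\}^k$ has $|S(u)-p_{k+1}|\le2^{1-k}$. Together with $t=2^{k-3}(p_{k+1}-S(u))$, it is a strict local minimizer whose curvature in $t$ is $2^{3-k}$. The role of Algorithm 2 is to avoid such points.

## 4 CONCLUSION

Under Lipschitz Hessians, uniform linear independence and a random tilt, problems of polylogarithmic index can be solved to local optimality at a polynomial cost times $\log(1/\varepsilon)$. The multiplier updates remove the need for a penalty that grows with the accuracy. Our exponents are large, and we report no experiments. We leave open whether the bound can be made polynomial for every index, and whether (2) can be weakened to the regularity condition of Li et al. (2021).

## A PROOFS

Throughout, $L=\kappa^3/10$. We use freely that $\kappa\ge100$, $B\le\kappa/20$, $n<\kappa$, $2\le K\le\kappa$ and $\gamma\le\kappa^{-303}$. Condition (2) has two consequences.

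**(F1)** For $x\in X_v$ and $b\in\mathbb R^l$, there is $u$ supported on $I_v(x)$ with $J(x)u=b$ and $\|u\|\le\kappa\|b\|$. Hence $\dim\mathcal T(x,F)=|F|-l$ whenever $F\supseteq I_v(x)$.

**(F2)** If $(p,x,y,w)$ is admissible, then $w$ vanishes on $I_v(x)$, so $v\|y\|\le B+0.9\kappa+\eta\le\kappa$. Thus $\|y\|\le\kappa^2$, and $W(\cdot,y)$ is bounded by $L$ and $L$-Lipschitz on $X$. This argument needs only $x\in X_v$ in place of $\|c(x)\|\le\eta$.

### A.1 Proof of Theorem 1

Since all margins exceed $\rho$, each coordinate outside $I$ is at a bound and has $|w_i|>\rho$. Let $A$ consist of the columns of $J(x^0)$ in $I$, and let $H=W(x^0,y^0)_{II}+\hat\beta A^\top A$. Split $u=u_1+u_2$ with $u_1\in\ker A$ and $u_2\perp\ker A$. By (2), (3) and Young's inequality,

$$u^\top Hu\ge\tfrac12\kappa^{-11}\|u_1\|^2+(\hat\beta v^2-2L^2\kappa^{11}-L)\|u_2\|^2\ge\tfrac12\kappa^{-11}\|u\|^2.$$

Also $\|H\|\le\kappa^{21}/100$.

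Write $\chi=(x_I,y)$ and $V(\chi)=(\nabla_{x_I}\mathcal L_{\hat\beta}(x,y),-c(x))$. Put

$$M=\begin{pmatrix}H&A^\top\\-A&0\end{pmatrix},\qquad P=\begin{pmatrix}\mathrm{Id}&\kappa^{-54}A^\top\\\kappa^{-54}A&\mathrm{Id}\end{pmatrix}.$$

The eigenvalues of $P$ lie in $[\frac12,2]$. For $\zeta=(u,z)$,

$$\langle P\zeta,M\zeta\rangle=u^\top Hu+\kappa^{-54}\big(z^\top AHu+\|A^\top z\|^2-\|Au\|^2\big)\ge\tfrac12\kappa^{-56}\|\zeta\|^2.$$

Here we used $z^\top AHu\ge-\frac12\|A^\top z\|^2-\frac12\|Hu\|^2$ and $\|A^\top z\|\ge\|z\|/\kappa$.

Consider the ball $\|\chi-\chi^0\|\le\gamma^2$. On this ball $x_I$ stays in the interior of its box, because $\gamma^2<\rho$. The upper left block of the Jacobian $DV$ is $\big(W(x,y+\hat\beta c(x))+\hat\beta J(x)^\top J(x)\big)_{II}$. Assumption 1 and $\|c(x^0)\|\le\eta$ therefore give $\|DV-M\|\le\kappa^{21}\gamma^2$. For $\chi,\chi'$ in the ball, it follows that

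$$\langle\chi-\chi',V(\chi)-V(\chi')\rangle_P\ge\kappa^{-57}\|\chi-\chi'\|_P^2,\qquad\|V(\chi)-V(\chi')\|_P\le\kappa^{21}\|\chi-\chi'\|_P.$$

So $\chi\mapsto\chi-\hat\alpha V(\chi)$ contracts the $P$-norm by the factor $\sqrt{1-\kappa^{-156}}\le\theta$.

Admissibility gives $\|V(\chi^0)\|_P\le\kappa^{20}\gamma^4$. The map therefore sends the $P$-ball of radius $\gamma^2/2$ around $\chi^0$ into itself. The projection in Algorithm 3 is never active, and the iterates converge at the stated rate to a zero $(x_I^*,y^*)$ of $V$.

We have $c(x^*)=0$. The vector $w^*=-\nabla f(x^*)-J(x^*)^\top y^*$ vanishes on $I$ and satisfies $\|w^*-w\|\le\eta+\kappa^3\gamma^2<\rho$. Thus $w^*\in\mathcal N_X(x^*)$, and its entries outside $I$ are nonzero. The critical cone is then $\mathcal T(x^*,I)$.

The upper left block of $DV$ is positive definite at the limit, so $W(x^*,y^*)$ is positive definite on this cone. Hence $x^*$ is a strict local minimizer (Nocedal and Wright, 2006, Theorem 12.6). Finally, $w^*\in\mathcal N_X(x^k)$ for all $k$. The two KKT residuals at $(x^k,y^k)$ are therefore at most $(2L+B)\theta^k\le\kappa^3\theta^k$. ∎

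### A.2 Proofs of Claims 1–3

**Claim 1.** The first case is (A). Suppose $F$ is stable. By (2), $|I_v(x)|\ge l$, so (F1) gives $|F\setminus I_v(x)|\le\dim\mathcal T(x,F)$. In the second case this dimension is at most $d$. In the third case $|F\setminus I_v(x)|\le d$ directly. There are at most $(n+1)^d$ subsets of size at most $d$, so (B) holds in both cases. ∎

**Claim 2.** Let $s=\lceil70\phi^2+2\log_2(2n/\delta)\rceil$. Fix a principal submatrix of order $2s$, and replace its diagonal by ones. This preserves positive definiteness.

Reveal the submatrix column by column. Suppose its leading $j\times j$ block $M_j$ is positive definite. The next block is positive definite only if the new column $b\in\mathbb R^j$ satisfies $b^\top M_j^{-1}b<1$. Hadamard's inequality gives $\det M_j\le1$, so this ellipsoid has volume at most $(2\pi e/j)^{j/2}$. For $j\ge s$, its conditional probability is at most $(2\pi e\phi^2/j)^{j/2}\le2^{-j}$.

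The submatrix is thus positive definite with probability at most $2^{-s^2}$. Since $n^{2s}2^{-s^2}\le\delta$, with probability at least $1-\delta$ every stable set has fewer than $2s$ elements. Then (B) holds with $d=2s$. ∎

**Claim 3.** The matrix with first column $\mathbf 1/\sqrt N$ and zeros elsewhere is feasible.

Let $Z\in X_v$ and $q=Z^\top\mathbf 1$. The nonnegative symmetric matrix $ZZ^\top$ has row sums $(Zq)_i\in[0.9,1.1]$. Hence $\|Z\|^2\le1.1$ and $\|q\|^2\le1.1N$. In particular, no entry is within $v$ of its upper bound. We have $J(Z)^\top y=yq^\top+\mathbf 1y^\top Z$, whose Frobenius norm is at most $2.1\sqrt N\|y\|$.

For $E=\operatorname{diag}(y)Z$,

$$\langle J(Z)^\top y,E\rangle=\sum_iy_i^2(Zq)_i+\|Z^\top y\|^2\ge0.9\|y\|^2,\qquad\|E\|_F\le1.05\|y\|.$$

The part of $E$ outside $I_v(Z)$ has norm at most $v\sqrt r\|y\|$. It contributes at most $0.21\|y\|^2$ to the inner product. So $\|(J(Z)^\top y)_{I_v(Z)}\|\ge0.6\|y\|$, which proves (2).

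For a direction $U$ with columns $U_j$, the Hessian form is

$$2\sum_jU_j^\top DU_j+2\sum_j(y^\top U_j)(\mathbf 1^\top U_j).$$

By Schoenberg's classical theorem, a Euclidean distance matrix satisfies $u^\top Du\le0$ whenever $\mathbf 1^\top u=0$. The form is therefore nonpositive on a subspace of codimension $r$, and Claim 1 applies. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Reduction to a forward walk

The run of Algorithm 2, and the instance $p=p_\tau$, are functions of $(\tau,\xi,p_0)$. In the *forward model*, we instead draw $p_0$ from the law of $p$, independently of $(\tau,\xi)$, and put $p_t=p_0+\gamma\sum_{i\le t}\xi_i$. Condition on $(\tau,\xi)$ and apply Assumption 3. The total variation distance between the two models is at most

$$\sigma^{-1}\,\mathbb E\Big\|\gamma\sum_{i\le\tau}\xi_i\Big\|\le\kappa\gamma_0\sqrt{2n}\le1/\kappa.\tag{5}$$

We work in the forward model from now on. By Markov's inequality, $\|p_0\|\le\kappa/2$ except with probability $\delta/10$. Fix such a $p_0$.

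The iterates no longer depend on $\tau$, and we continue them up to time $3T$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Put $\Theta_t=(p_t,x_t,y_t,w_t)$, where $y_t=\beta c(x_t)$ and $w_t$ is the projection of $-\nabla\Phi_t(x_t)$ onto $\mathcal N_X(x_t)$.

**Lemma 2.** If $\|p_t\|\le0.9\kappa$, then $\Theta_t$ is admissible. With probability at least $1-1/\kappa$, this holds for all $t\le2T$, and Algorithm 2 then costs $\kappa^{O(K)}$.

*Proof.* We have $\Phi_0(x_0)\le\Phi_0(\tilde x)$ and $\Phi_t(x_t)\le\Phi_t(x_0)$. The tilted objectives at times $0$ and $t$ each vary by at most $\kappa B$ on $X$. Therefore

$$\tfrac\beta2\|c(x_t)\|^2\le1+2\kappa B\le\kappa^2/2,\tag{6}$$

so $x_t\in X_v$. Lemma 1 gives the stationarity condition. Then (F2) gives $\|c(x_t)\|=\|y_t\|/\beta\le\eta$.

By Doob's inequality, $\max_{t\le2T}\|p_t-p_0\|\le1$ except with probability $2n\gamma_0^2\le1/\kappa$. On this event, (6) shows that each call to PG can lower its objective by at most $\kappa^2$. Each call thus takes at most $1+8\kappa^2/(\alpha\eta^2)$ steps. There are at most $4T$ calls and $4T^2$ comparisons.

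In step 1, the two inequalities of Lemma 1 hold with step size $\kappa^{-2}$. Together with (2), they show that each step divides $\|c\|^2$ by at least $1+v^2/(4\kappa^2)$. All these counts are $\kappa^{O(K)}$. ∎

#### A.3.2 Stability and curvature

Let $E_t=\mathbb E\,\Phi_t(x_t)$. For $t'\ge t$, the increment $p_{t'}-p_t$ is centered and independent of $x_t$, so $\mathbb E\,\Phi_{t'}(x_t)=E_t$. It follows that

$$E_t-E_{t+1}=\mathbb E\big[\Phi_{t+1}(x_t)-\Phi_{t+1}(x_{t+1})\big],\tag{7}$$

and the quantity in brackets is nonnegative. Also,

$$E_0-E_{3T}\le1+\kappa B+B\,\mathbb E\|p_{3T}-p_0\|\le\kappa^2/10.\tag{8}$$

For $1\le j\le K$, define

$$N_j=(\gamma_j/\gamma)^2,\qquad r_j=\kappa^{10}\gamma_j,\qquad\omega_j=\kappa^{17}\gamma_j.$$

Thus $\rho=\omega_K$. Call two quadruples *$r$-close* if $\|x-\bar x\|+\|p-\bar p\|+\eta\le r$.

**Lemma 3.** With probability at least $1-1/\kappa$, the quadruples $\Theta_\tau$ and $\Theta_{\tau-N_j}$ are $r_j$-close for all $1\le j<K$.

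*Proof.* Let $N=N_j$, $T\le t<2T$ and $\zeta=p_{t+N}-p_t$. Each iterate is at least as good as all earlier ones at the current tilt. Hence

$$\Phi_{t+N}(x_{t+N})\le\min\{\Phi_{t+N}(x_t),\Phi_{t+N}(x_{t-N})\}\le\Phi_t(x_{t-N})-\max\{\zeta^\top x_t,\zeta^\top x_{t-N}\}.$$

Since $\zeta\sim N(0,\gamma_j^2I)$ is independent of $\mathcal F_t$, taking expectations gives

$$\frac{\gamma_j}{\sqrt{2\pi}}\,\mathbb E\|x_t-x_{t-N}\|\le E_{t-N}-E_{t+N}.$$

Average over $t$. Each decrement (7) is counted at most $2N$ times, and $N/T=\kappa^6\gamma_j^2$. By (8), $\mathbb E\|x_\tau-x_{\tau-N}\|\le0.51\kappa^8\gamma_j$.

After adding $\mathbb E\|p_\tau-p_{\tau-N}\|+\eta$, the total is at most $\kappa^8\gamma_j$. By Markov's inequality, each $j$ fails with probability at most $\kappa^{-2}$. ∎

**Lemma 4.** The probability that $\Theta_\tau$ is admissible and violates (3) is at most $1/\kappa$.

*Proof.* Suppose $\Theta_t=(p_t,\bar x,\bar y,\bar w)$ is admissible and violates (3). Write $I=I_\rho(\bar x)$, $\bar J=J(\bar x)$, $\bar W=W(\bar x,\bar y)$, $\xi=\xi_{t+1}$ and $R=\kappa^{10}\gamma$. Let $u$ be a unit eigenvector of the form $\bar W$ on $\mathcal T(\bar x,I)$, with eigenvalue $\lambda\in[-L,\kappa^{-11})$.

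Given $\mathcal F_t$, with probability at least $1/4$ we have $|u^\top\xi|\ge1$ and $\|\xi\|\le\kappa$. Assume this, and choose the sign of $u$ so that $u^\top\xi\ge1$. We show that

$$\Phi_{t+1}(\bar x)-\Phi_{t+1}(x'_{t+1})\ge\gamma R/8.\tag{9}$$

*A gradient estimate.* Consider $x=\bar x+e$, where $e$ is supported on $I$, $\|e\|\le R$ and $\Phi_{t+1}(x)\le\Phi_{t+1}(\bar x)$. Put $\ell=g+\bar y^\top c$, $\Delta c=c(x)-c(\bar x)$ and $\Delta y=\beta\Delta c$. We have the identity

$$\Phi_{t+1}(x)-\Phi_{t+1}(\bar x)=\ell(x)-\ell(\bar x)-p_{t+1}^\top e+\tfrac\beta2\|\Delta c\|^2.$$

Because $\bar w_I=0$, it gives $\frac\beta2\|\Delta c\|^2\le(\eta+\kappa\gamma)R+\frac L2R^2\le LR^2$. Thus $\|\Delta c\|\le R^2$ and $\|\bar Je\|\le\kappa R^2$.

Let $\Gamma$ be $\nabla\Phi_{t+1}(x)$ with its entries outside $I$ set to zero. Taylor expansion gives

$$\big\|\big(\Gamma+\gamma\xi-\bar We-J(x)^\top\Delta y\big)_I\big\|\le LR^2.\tag{10}$$

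By (2), $\|(J(x)^\top\Delta y)_I\|\ge(v-BR)\|\Delta y\|$. Hence $\|\Delta y\|\le2\kappa(\|\Gamma\|+3LR)$. We also have $\|J(x)u\|\le BR$.

The eigenvector equation is $(\bar Wu)_I=\lambda u_I+(\bar J^\top b)_I$ for some $b$. Its two terms are orthogonal, so $\|b\|\le\kappa L$. Therefore $|u^\top\bar We-\lambda u^\top e|\le\kappa^2LR^2$. Testing (10) against $u$ now gives

$$-u^\top\Gamma\ge\gamma-\lambda u^\top e-\kappa^5R^2-\kappa^2R\|\Gamma\|.\tag{11}$$

Note that $\kappa^5R^2\le\gamma/4$ and $\kappa^2R\le1$.

*The descent path.* Consider the steps of $\mathrm{PG}(\Phi_{t+1},\bar x,I)$ that begin while the path length traveled is at most $R$. We claim that each has $\|G\|\ge\gamma/4$.

This is immediate for a step longer than $R$, and such a step is the last one under consideration. Any other step ends within $2R<\rho$ of $\bar x$. Its projection is inactive, so $G=\Gamma$. For these steps we prove by induction that

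$$-u^\top G\ge\gamma/2-\kappa^2R\|G\|.\tag{12}$$

Multiplying (12) by $\alpha$ and summing over the earlier steps gives $u^\top e\ge-\kappa^2R^2$. Also $u^\top e\le R$. Thus $\lambda u^\top e\le\max\{\kappa^{-11}R,L\kappa^2R^2\}\le\gamma/4$, and (11) gives (12) for the current step. Inequality (12) implies $\|G\|\ge\gamma/4$, as claimed.

Since $\gamma/4>\eta/2$, the routine cannot stop before its path length exceeds $R$. By Lemma 1, its total decrease is at least $\frac12\sum\alpha\|G\|^2\ge\gamma R/8$. This proves (9).

Let $\pi_0$ be the probability in the lemma. Averaging (7) over $t$, and using (8) and (9), gives

$$\frac{\pi_0}4\cdot\frac{\kappa^{10}\gamma^2}8\le\frac{\kappa^2}{10T}=\frac{\kappa^8\gamma^2}{10}.$$

Hence $\pi_0\le1/\kappa$. ∎

Let $\mathcal E$ be the event that the conclusions of Lemmas 2 and 3 hold and that $\Theta_\tau$ satisfies (3). Then $\mathbb P(\mathcal E)\ge1-3/\kappa$. Define

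$$k_j=\#\{i:\mu_i(\Theta_\tau)\le\omega_j\}.$$

It remains to show that $k_K=0$ with high probability.

#### A.3.3 Local estimates at one scale

Fix $1\le j<K$, and write $r=r_j$ and $\omega=\omega_{j+1}$. Then

$$\max\{\eta,r^2\}\le\omega=\kappa^{-93}r,\qquad r\le\kappa^{-93}.$$

Condition on $\tau$ and on the walk up to time $\tau-N_j$. The reference quadruple $\bar\Theta=(\bar p,\bar x,\bar y,\bar w):=\Theta_{\tau-N_j}$ is now fixed, and $p_\tau\sim N(\bar p,\gamma_j^2I)$. We may assume that $\bar\Theta$ is admissible, since otherwise $\mathcal E$ fails.

Write $\bar I=I_v(\bar x)$, $\bar J=J(\bar x)$, $\bar W=W(\bar x,\bar y)$ and $\bar q=\nabla g(\bar x)+\bar J^\top\bar y$. Call a quadruple *nearby* if it is admissible and $r$-close to $\bar\Theta$.

A nearby quadruple has $s_i(x)>\omega$ for $i\in\bar I$. For $i\notin\bar I$, let $\hat b_i$ be the bound nearest to $\bar x_i$. Since $b_i-a_i\ge4v$, a nearby quadruple with $s_i(x)\le\omega$ has $|x_i-\hat b_i|\le\omega$.

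**Lemma 5.** Every nearby $(p,x,y,w)$ satisfies

$$\|y-\bar y\|\le\kappa^4r,\qquad\|(x+w)-(\bar x+\bar w)\|\le\kappa^5r,\qquad\|W(x,y)-\bar W\|\le\kappa^5r,\tag{13}$$

$$\|p-\bar q-\bar W(x-\bar x)-\bar J^\top(y-\bar y)-w\|\le\frac{\kappa^5\omega}{10},\qquad\|\bar J(x-\bar x)\|\le\frac{\kappa\omega}{10}.\tag{14}$$

*Proof.* Subtract the two stationarity conditions and use (F2). This gives $\|\bar J^\top(y-\bar y)+w-\bar w\|\le Lr$. Both normal vectors vanish on $\bar I$, so (2) gives $\|y-\bar y\|\le\kappa Lr$. Then $\|w-\bar w\|\le(1+\kappa B)Lr$, and (13) follows.

By Taylor expansion, the two norms in (14) are at most $\eta+\frac L2r^2+B\kappa^4r^2$ and $2\eta+\frac B2r^2$, respectively. ∎

A *pattern* is a pair $(F,S)$ of disjoint subsets of $[n]$ with $F\supseteq\bar I$. A quadruple *fits* the pattern if

$$w_F=0,\qquad s_i(x)\le\omega\ \ (i\notin F),\qquad|w_i|\le\omega\ \ (i\in S).$$

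**Lemma 6.** For a fixed pattern $(F,S)$, the conditional probability that $\Theta_\tau$ is nearby and fits it is at most $\kappa^{-77|S|}$.

*Proof.* By (F1), the set

$$\mathcal D=\{e:\bar Je=0,\ \bar x_i+e_i=\hat b_i\text{ for }i\notin F\}$$

is an affine space of dimension $|F|-l$. The affine space

$$\mathcal H=\{\bar q+\bar We+\bar J^\top b+w':e\in\mathcal D,\ b\in\mathbb R^l,\ w'_{F\cup S}=0\}$$

therefore has dimension at most $(|F|-l)+l+(n-|F|-|S|)=n-|S|$.

Take a nearby quadruple that fits $(F,S)$. Move its coordinates outside $F$ to their bounds, and then correct the linearized constraint by (F1). By (14),

$$\operatorname{dist}(x-\bar x,\mathcal D)\le\sqrt n\,\omega+\kappa\big(\kappa\omega/10+B\sqrt n\,\omega\big)\le\kappa^3\omega.$$

Using (14) again, and $\|w_S\|\le\sqrt n\,\omega$, we obtain $\operatorname{dist}(p,\mathcal H)\le\kappa^6\omega=\kappa^{-77}\gamma_j$.

Project $p_\tau$ onto $|S|$ orthonormal directions normal to $\mathcal H$. The components are independent Gaussians of variance $\gamma_j^2$. Each lies in a prescribed interval of length $2\kappa^{-77}\gamma_j$ with probability at most $\kappa^{-77}$. ∎

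#### A.3.4 The index controls the first scale

**Lemma 7.** $\mathbb P(\mathcal E\cap\{k_2>4d\})\le\kappa^{-2}$.

*Proof.* Use the preceding setup with $j=1$, and put $k=4d+1$. On the event in question, $\Theta_\tau$ is nearby, and some $S\subseteq[n]\setminus\bar I$ of size $k$ has all margins at most $\omega$. There are at most $\kappa^k$ such sets. One of the two cases in Definition 2 holds at $(\bar x,\bar y)$.

*Case (B).* Write $\Theta_\tau=(p,x,y,w)$ and $F_0=I_\rho(x)$. Then $F_0\supseteq\bar I$. We first show that $F_0$ is stable at $(\bar x,\bar y)$.

Let $u\in\mathcal T(\bar x,F_0)$ be a unit vector. Since $\|J(x)u\|\le Br$, (F1) at $x$ gives $u'\in\mathcal T(x,F_0)$ with $\|u'-u\|\le\kappa^2r$. By (3) and (13),

$$u^\top\bar Wu\ge\kappa^{-11}\|u'\|^2-3L\kappa^2r-\kappa^5r>0.$$

So $F_0$ belongs to a list of at most $\kappa^d$ sets determined by $\bar\Theta$. Moreover, $\Theta_\tau$ fits $(F_0\setminus S,S)$. By Lemma 6, the conditional probability is at most $\kappa^{d+k-77k}\le\kappa^{-2}$.

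*Case (A).* Here the stable sets may be exponentially many, so we do not enumerate them. Let $\Pi$ be the orthogonal projector onto $\ker\bar J$, and let $M=\Pi\bar W\Pi$. Let $\Pi_-$ project onto the span of the eigenvectors of $M$ with negative eigenvalues. Its rank is at most $d$.

Fix $S$. We show that the tilt outside $S$, together with $\Pi_-x$, nearly determines the tilt on $S$. Take two nearby quadruples $(p,x,y,w)$ and $(p',x',y',w')$ whose margins on $S$ are at most $\omega$. Put $e=x-x'$, and suppose that

$$p-p'\text{ is supported on }S,\qquad\|\Pi_-e\|\le\omega.$$

By (14),

$$p-p'=\bar We+\bar J^\top(y-y')+w-w'+\zeta,\qquad\|\zeta\|\le\kappa^5\omega/5,\qquad\|\bar Je\|\le\kappa\omega/5.\tag{15}$$

By (F1), $\|e-\Pi e\|\le\kappa^2\omega/5$.

Take the inner product of (15) with $e$. Normal cones are monotone, so $e^\top(w-w')\ge0$. We also have $\|e_S\|\le\sqrt n\,\omega$, $\|e\|\le2r$, $\|p-p'\|\le2r$ and $\|y-y'\|\le2\kappa^4r$. Therefore

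$$e^\top\bar We\le(2\sqrt n+0.8\kappa^5)\,\omega r.$$

Replacing $e$ by $\Pi e$ changes the left side by at most $2L\|e\|\|e-\Pi e\|\le0.08\kappa^5\omega r$. Thus $e^\top Me\le0.9\kappa^5\omega r$. The spectral decomposition of $M$ gives

$$\|Me\|^2\le L\big(e^\top Me+2L\|\Pi_-e\|^2\big)\le\kappa^8\omega r/10.$$

Consequently $\|\Pi\bar We\|\le\|Me\|+L\|e-\Pi e\|\le\kappa^4\sqrt{\omega r}$.

For $i\in S$, (F1) provides $u\in\ker\bar J$ that is supported on $\bar I\cup\{i\}$ and has $u_i=1$ and $\|u\|\le\kappa^2/10$. The vectors $p-p'$, $w$ and $w'$ vanish on $\bar I$. Testing (15) against $u$ therefore yields

$$|p_i-p_i'|\le2\omega+\|u\|\big(\|\Pi\bar We\|+\|\zeta\|\big)\le\kappa^7\sqrt{\omega r}\le\kappa^{-29}\gamma_1.\tag{16}$$

The last step uses $\omega r=\kappa^{-73}\gamma_1^2$.

Let $\mathcal P_S$ be the compact set of tilts of all nearby quadruples whose margins on $S$ are at most $\omega$. The possible values of $\Pi_-(x-\bar x)$ are covered by at most $(1+4r/\omega)^d\le\kappa^{94d}$ sets of diameter $\omega$. Fix the coordinates of the tilt outside $S$. By (16), the corresponding section of $\mathcal P_S$ is covered by $\kappa^{94d}$ cubes of side $\kappa^{-29}\gamma_1$ in $\mathbb R^k$.

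The coordinates of $p_\tau$ are independent, with densities at most $1/\gamma_1$. Hence $p_\tau\in\mathcal P_S$ has conditional probability at most $\kappa^{94d-29k}$. The sum over $S$ is at most $\kappa^{94d-28k}\le\kappa^{-2}$. ∎

#### A.3.5 The remaining scales

**Lemma 8.** For $2\le j<K$, we have $\mathbb P(\mathcal E\cap\{k_{j+1}>k_j/\Lambda\})\le\kappa^{-2}$.

*Proof.* Use the setup of Section A.3.3 at scale $j$. Let $U=\{i:\mu_i(\bar\Theta)\le\omega_j/2\}$. This set is fixed by the conditioning.

For any quadruple, the vector $z=x+w$ has two properties. Its margin $\mu_i$ equals the distance from $z_i$ to $\{a_i,b_i\}$. Also, $x_i$ is interior exactly when $z_i\in(a_i,b_i)$.

On $\mathcal E$, write $\Theta_\tau=(p,x,y,w)$. By (13), $\|z-\bar z\|\le\omega_j/4$. Put

$$S=\{i:\mu_i(\Theta_\tau)\le\omega_{j+1}\},\qquad F=I_0(x)\setminus S.$$

Then $|U|\le k_j$ and $S\subseteq U$. For $i\notin U$, the coordinate $x_i$ is interior exactly when $\bar x_i$ is. So $(F,S)$ is one of at most $3^{|U|}$ patterns determined by $\bar\Theta$, and $\Theta_\tau$ fits it.

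If $k_{j+1}>k_j/\Lambda$, then $|S|\ge m:=\lfloor|U|/\Lambda\rfloor+1$. Since $3^{|U|}=\kappa^{|U|/\Lambda}\le\kappa^m$, Lemma 6 bounds the conditional probability by $\kappa^{m-77m}\le\kappa^{-2}$. ∎

We can now finish the proof of Theorem 2. The events in Lemmas 7 and 8 have total probability at most $K\kappa^{-2}\le1/\kappa$. On $\mathcal E$, outside those events,

$$k_K\le4d/\Lambda^{K-2}<1.$$

All margins then exceed $\omega_K=\rho$, so $\Theta_\tau$ is nondegenerate. Lemma 2 gives the cost. Including (5) and the restriction on $p_0$, the total failure probability is at most $5/\kappa+\delta/10\le\delta$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

Combine Theorems 1 and 2, and note that $K=O(1+\log(1+d)/\log\log\kappa)$. If $g$ is quadratic and $c$ is affine, the map $V$ of Section A.1 is affine and strongly monotone in the $P$-inner product. Its unique zero is found by one linear solve. This proves Theorem 3.

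In part (a) of the corollary, $K=O(a)$.

In part (b), Assumptions 1–3 hold for every $Q$ with $B=2n^{3/2}$ and $v=1/4$. By Claim 2, with probability at least $1-\delta$ the index is $O((\log\kappa)^{2a})$. Condition on such a $Q$, which is independent of $p$, and apply Theorem 3.

In part (c), $B$ is polynomial in $Nr$, and Claim 3 supplies Assumption 2 and the index bound. ∎
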